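# A Slepian-Type Comparison Theorem for Linear Codes with Random Binary Generating Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random binary generating matrices of any fixed density $0<\rho<1$ achieve capacity, and numerically evaluated bounds suggest that the denser ones do better at finite length. We ask whether this is a property of the codes or only of the bounds, and we show that it is a property of the codes. For every blocklength, every dimension and every binary memoryless symmetric (BMS) channel, the average block error probability under maximum a posteriori decoding is nonincreasing in $\rho$ on $[0,1/2]$, and so are its higher moments. For equiprobable messages, the same holds on every binary-input channel, with or without memory, that is used with a random coset.

The reason is that, on a BMS channel, the error probability is a positive definite function of each row of the generating matrix. This yields an analogue of Slepian's Gaussian inequality. If two ensembles have i.i.d. rows, and the first gives every message a codeword of at least the same expected weight, then the first is at least as good on average over every BMS channel. For fixed codes, the corresponding statement is true on the binary erasure channel and false on the binary symmetric channel.

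We give two further applications to average error probabilities over BMS channels. Rows of constant odd weight are at least as good as independent entries of the same density, when that density is at most $1/64$. A random puncturing of any binary linear code of relative distance $\delta\le 1/2$ is at least as good as a uniformly random linear code that loses each symbol with probability $1-2\delta$, and this is best possible.

## I. Introduction

Shannon's coding theorem [1] is proved by averaging the error probability over an ensemble of codes. Elias [2] showed that on the Binary Symmetric Channel (BSC) it suffices to average over linear codes whose generating matrices consist of fair bits; see also [3, Sec. 6.2]. Makhdoumi Kakhaki *et al.* [4] replaced the fair bits by Bernoulli($\rho$) bits, and showed that capacity is still achieved on the BSC and the Binary Erasure Channel (BEC). Later work on sparse generating matrices has treated scaling exponents [5], logarithmic weights [6], polar constructions [7] and systematic ensembles [8]. In a related direction, Guruswami and Mosheiff [9] showed that random puncturings of low-bias codes achieve capacity.

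These results are limits or bounds, so they do not tell which of two ensembles is better at a given length. The authors of [4] evaluated their bound numerically and saw that it improves with the density. This suggests a question that, to our knowledge, has not been asked: *is the exact average error probability monotone in the density, at every blocklength?*

The answer is not evident. Over $\mathbb{GF}(2)$ additional ones can cancel, so inserting a one can make a code worse. Even increasing the weights of the codewords need not help. For equiprobable signals of equal energy in Gaussian noise, Slepian's inequality [10] shows that larger pairwise distances cannot increase the error probability. On the BSC this fails already for linear codes of length eight (Example 1).

In this paper, we answer the question affirmatively for densities up to $1/2$ under Maximum A Posteriori (MAP) decoding. We first prove that, on a Binary Memoryless Symmetric (BMS) channel, the block error probability is a positive definite function of each row of the generating matrix. It follows that Slepian's principle is restored once the rows are drawn independently and distances are replaced by expected distances. The condition that we obtain is also necessary, if the comparison is to survive the addition of arbitrary fixed rows. For equiprobable messages, a second argument on the columns covers channels with memory.

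The comparison theorem settles several other finite-length questions for BMS channels.

- For equiprobable messages and positive capacity, the best Bernoulli density is strictly larger than $1/2$.
- Of the two ensembles in [4], the one with constant row weight $d$ is at least as good when $d$ is odd and the density is at most $1/64$. Neither restriction can simply be dropped.
- We identify a worst code of given rational relative distance $\delta\le1/2$ for random puncturing. In particular, the rate that distance $\delta$ guarantees on a channel of capacity $C$ is exactly $2\delta C$. For binary codes this sharpens [9, Thm. 6], which assumes a bias of at most $\eta/3$ to reach a gap $\eta$ to capacity.

Replacing the rows one at a time and using the signs of Fourier coefficients is the pattern of the interpolation method [11], which Montanari [12] applied to the conditional entropy of sparse codes. There the signs come from expanding a logarithm. Our contribution is to find the same signs in the block error probability itself. For erasures, the closest works that we know are the comparison of network reliabilities through cuts by Lomonosov and Polesskii [13], and the exact formula of Lin, Moser and Chen [14] in terms of $r$-wise distances.

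The decoder of [4] samples from the posterior distribution instead of maximizing it. Our inequalities apply to that decoder exactly on the BEC with equiprobable messages, and within a factor of two in general. We do not settle its exact monotonicity on the BSC.

Section II contains the definitions. Sections III and IV give the results for symmetric channels and for the BEC, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

A message $X\in\mathbb{GF}(2)^k$ with distribution $P_X$ is encoded as $\mathbf AX$. Here $\mathbf A$ is an $n\times k$ binary generating matrix with rows $a_1,\dots,a_n$. It is known to the decoder and need not have full rank. All channels have finite output sets, and $\mathrm{wt}$ denotes the Hamming weight. If $\mathbb P(y|c)$ is the channel law, the MAP probabilities of correct detection and of error are

$$p_c(\mathbf A)=\sum_y\max_x P_X(x)\,\mathbb P(y|\mathbf Ax),\qquad p_e(\mathbf A)=1-p_c(\mathbf A).\tag{1}$$

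The sampling decoder of [4] succeeds with probability $\tilde p_c=\mathbb E\sum_x\mathbb P(x|Y)^2$. If $q$ is the largest posterior probability, this sum lies between $q^2\ge 2q-1$ and $q$. Hence, as in [15], its error probability satisfies

$$p_e(\mathbf A)\le\tilde p_e(\mathbf A)\le 2p_e(\mathbf A).\tag{2}$$

**Definition 1.** A Bernoulli$(n,k,\rho)$ matrix has independent entries, each equal to one with probability $\rho$. The average of $p_e$ over this ensemble is denoted by $\bar p_e(\rho)$. We write $\mathbf U$ for a Bernoulli$(n,k,1/2)$ matrix. In the ensemble $\mathcal R(n,k,d)$, the rows are independent and uniform among the vectors of weight $d$.

**Definition 2.** Every real function on $\mathbb{GF}(2)^k$ has a unique Fourier expansion

$$f(a)=\sum_z c(z)(-1)^{a\cdot z}.$$

The function is *positive definite* if $c(z)\ge0$ for all $z$.

Products of positive definite functions are positive definite. If $f\ge0$, only the coefficients with $z\ne0$ need to be checked, because $c(0)$ is the mean of $f$.

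## III. Symmetric Channels

### A. Channel Modeling

We use two models.

**Model 1.** The message distribution is arbitrary and the channel is BMS. That is, $\mathbb P(y|c)=\prod_iW(y_i|c_i)$, and there is an involution $y\mapsto\bar y$ of the output alphabet with $W(y|1)=W(\bar y|0)$. The BSC, the BEC and the noiseless channel are examples.

**Model 2.** The messages are equiprobable, and the group $\mathbb{GF}(2)^n$ acts on the output set by permutations $\tau_g$ such that

$$\mathbb P(y|c+g)=\mathbb P(\tau_gy|c).\tag{3}$$

Model 2 includes the BMS channels. It includes $Y=\mathbf AX+N$ for an independent noise vector $N$ of any distribution, with $\tau_gy=y+g$. It also includes *every* channel with $n$ binary inputs, provided that we transmit $\mathbf AX+D$ for a uniform offset $D$ known to the receiver. In that case the output is $(Y,D)$, and $\tau_g$ adds $g$ to $D$.

### B. Comparison of random generating matrices

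The first theorem concerns a single code.

**Theorem 1.**

(a) In Model 1, $p_e(\mathbf A)$ is a positive definite function of each row of $\mathbf A$ when the other rows are fixed.

(b) In Model 2, $p_e(\mathbf A)$ is a positive definite function of each column of $\mathbf A$ when the other columns are fixed.

*Proof:* See Appendix I.

From it we obtain the comparison theorem.

**Theorem 2.** In Model 1, let $\mathbf A$ and $\mathbf B$ be random $n\times k$ matrices with rows $a_i$ and $b_i$. Suppose that the rows of $\mathbf B$ are independent and that, almost surely,

$$\mathbb P(a_i\cdot z=1\mid a_1,\dots,a_{i-1})\ \ge\ \mathbb P(b_i\cdot z=1)\qquad\text{for all } i \text{ and } z.\tag{4}$$

Then

$$\mathbb E\big[p_e(\mathbf A)^m\big]\le\mathbb E\big[p_e(\mathbf B)^m\big]\qquad\text{for all integers } m\ge1.\tag{5}$$

In Model 2, the same holds with columns in place of rows.

*Proof:* See Appendix II.

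When both matrices have i.i.d. rows, condition (4) reads

$$\mathbb E\,\mathrm{wt}(\mathbf Az)\ge\mathbb E\,\mathrm{wt}(\mathbf Bz)\qquad\text{for all } z.$$

This is Slepian's condition on the pairwise distances, taken in expectation. It cannot be weakened, in the following sense.

**Proposition 1.** Consider equiprobable messages and any one BMS channel of positive capacity. Let $a$ and $b$ be random rows, and let $[\mathbf M;a]$ denote the matrix $\mathbf M$ with the row $a$ appended. Then $\mathbb E\,p_e([\mathbf M;a])\le\mathbb E\,p_e([\mathbf M;b])$ holds for every fixed $\mathbf M$ with $k$ columns if and only if $\mathbb P(a\cdot z=1)\ge\mathbb P(b\cdot z=1)$ for all $z$.

*Proof:* See Appendix II.

The next example shows that larger distances do not suffice for individual codes.

**Example 1.** Let the rows of $\mathbf B$ be the eight vectors of $\mathbb{GF}(2)^3$. Let the rows of $\mathbf A$ be the four vectors whose last entry is one, each taken twice. Every $z\neq0$ has $\mathrm{wt}(\mathbf Bz)=4$ and $\mathrm{wt}(\mathbf Az)\in\{4,8\}$.

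For equiprobable messages on a BSC with cross-over probability $0<\epsilon<1/2$, we have $p_c=\sum_w\alpha_w\epsilon^w(1-\epsilon)^{8-w}$, where $\alpha_w$ counts the cosets of minimum weight $w$. The matrix $\mathbf B$ generates the $[7,3]$ simplex code, whose counts are $(1,7,7,1)$, together with an idle coordinate. Thus $\alpha=(1,8,14,8,1)$ for $\mathbf B$.

The matrix $\mathbf A$ generates the words $(c,c)$ with $c\in\mathbb{GF}(2)^4$ of even weight. The coset of $(u,v)$ is determined by $u+v$ and the parity of $u$. For $u+v\ne0$, both cosets have minimum weight $\mathrm{wt}(u+v)$. For $u+v=0$, the minimum weights are $0$ and $2$. Thus $\alpha=(1,8,13,8,2)$ for $\mathbf A$, and

$$p_e(\mathbf A)-p_e(\mathbf B)=\epsilon^2(1-\epsilon)^4(1-2\epsilon)>0 .$$

The code with the larger distances is strictly worse. Nevertheless, by Theorem 2, drawing rows independently from $\mathbf A$ is at least as good as drawing them from $\mathbf B$.

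### C. The effect of the density

We can now answer the question of Section I.

**Theorem 3.**

(a) In either model, let $\mathbf A$ and $\mathbf B$ have independent entries with $\mathbb P(A_{ij}=1)=\rho'_{ij}$ and $\mathbb P(B_{ij}=1)=\rho_{ij}$. If $\rho_{ij}\le\rho'_{ij}\le1-\rho_{ij}$ for all $i,j$, then (5) holds. In particular, for all $n$ and $k$, the function $\bar p_e$ is nonincreasing on $[0,1/2]$, and $\bar p_e(1-\rho)\le\bar p_e(\rho)$ for $\rho\le1/2$.

(b) For equiprobable messages on a BMS channel of positive capacity, the derivative of $\bar p_e$ is strictly negative on the closed interval $[0,1/2]$. Hence every density in $[0,1]$ that minimizes $\bar p_e$ is strictly larger than $1/2$.

*Proof:* See Appendix III.

**Note 1.** At a given blocklength and average MAP error probability, the largest rate supported by the Bernoulli ensemble is therefore nondecreasing in $\rho\le1/2$. So is the error exponent, whether it is defined by a lower or an upper limit. By (2), the statement about the exponent also holds for the sampling decoder, as was observed numerically in [4].

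**Note 2.** In Model 1, take $W$ noiseless and regard $X$ as a noise vector. Then (1) is the success probability of optimal syndrome decoding with *parity-check* matrix $\mathbf A$. Thus Theorem 2 for rows and Theorem 3(a) also order parity-check ensembles, for additive noise of any distribution.

The comparison theorem also limits what sparsity can cost. A sparse code is at least as good as a direct sum of short dense codes with a few idle coordinates.

**Proposition 2.** In Model 1, let $0<\rho\le1/2$ and partition the $k$ columns into $L$ nonempty groups. Let each row of $\mathbf B$, independently, be zero with probability $(1-2\rho)^L$. Otherwise, let it consist of fair bits on one uniformly chosen group and zeros elsewhere. Then $\bar p_e(\rho)\le\mathbb E\,p_e(\mathbf B)$.

*Proof:* See Appendix III.

We next compare the two ensembles of [4] with each other.

**Theorem 4.** In Model 1, let $d$ be odd with $d\le k/64$. If $\mathbf A$ is drawn from $\mathcal R(n,k,d)$ and $\mathbf B$ is Bernoulli$(n,k,d/k)$, then (5) holds for every $n$.

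*Proof:* See Lemma 2 and the proof in Appendix IV.

**Note 3.** Some restriction on both the parity and the density is needed. Consider equiprobable messages. If $d$ is even, the all-one message is encoded as zero, so $p_e(\mathbf A)\ge1/2$ for every $n$. In particular, Theorems 4 and 6 of [4] require the row weight to be odd.

If $d=k/2\ge3$ is odd and $\mathrm{wt}(z)=k-2$, then $\mathbb P(a_i\cdot z=0)=\frac{k}{2(k-1)}>\frac12$. On a BEC with erasure probability $\epsilon<1$, this gives

$$\mathbb E\,p_e(\mathbf A)\ge\frac12\Big(\epsilon+(1-\epsilon)\frac{k}{2(k-1)}\Big)^n .$$

The union bound gives $\bar p_e(1/2)\le2^k\big(\frac{1+\epsilon}2\big)^n$. So for fixed $k$ and large $n$ the order is reversed.

The next two examples show that Theorem 3(a), in the generality of Model 1, depends on both the decoder and the field.

**Example 2.** Let $k=5$ and $n=1$, and let the channel be noiseless. Put $P_X(0)=1/2$, and $P_X(x)=1/16$ for the eight messages with $x_1=x_2=1$. The sampling decoder succeeds with probability $5/12$ if the last three entries of the row are not all zero. Otherwise it succeeds with probability $9/32$ if the first two entries agree, and $9/16$ if they differ. Hence

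$$\mathbb E\,\tilde p_c=\frac5{12}+(1-\rho)^3\Big(\frac1{192}-\frac9{64}(1-2\rho)^2\Big).$$

The derivative at $\rho=1/2$ is $-1/256$. Slightly sparser matrices are therefore better for this decoder.

**Example 3.** Over $\mathbb{GF}(3)$, let $X$ be uniform on $\{(0,0),(1,0),(2,1)\}$, and observe one noiseless linear form. If its first coefficient is uniform and its second is zero, the average MAP success probability is $7/9$. If both coefficients are uniform and independent, it is only $19/27$.

### D. Randomly punctured codes

Let $W_\beta$ be the BMS channel obtained from $W$ by erasing its output independently with probability $\beta$. We write $p_e(\mathbf A;W)$ to show the channel.

**Theorem 5.** In Model 1, let $\mathbf G$ be an $\ell\times k$ matrix, and let the $n$ rows of $\mathbf A$ be drawn independently and uniformly from the rows of $\mathbf G$.

(a) If $\mathrm{wt}(\mathbf Gz)\ge\delta\ell$ for all $z\ne0$, where $0<\delta\le1/2$, then

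$$\mathbb E\,p_e(\mathbf A;W)\le\mathbb E\,p_e(\mathbf U;W_{1-2\delta}).\tag{6}$$

For every $k$ and every rational $\delta$ in this range, one such $\mathbf G$ gives equality for all $n$ and $W$.

(b) If $\mathrm{wt}(\mathbf Gz)\le\delta'\ell$ for all $z$, where $\delta'\ge1/2$, then

$$\mathbb E\,p_e(\mathbf U;W)\le\mathbb E\,p_e(\mathbf A;W_{1-1/(2\delta')}).$$

*Proof:* See Appendix V.

**Note 4.** Let the messages be equiprobable, and let $W$ have capacity $C$. Then $W_{1-2\delta}$ has capacity $2\delta C$. By (6) and the coding theorem for $\mathbf U$ [3, Sec. 6.2], random puncturings of arbitrary linear codes of relative distance at least $\delta$ achieve every rate below $2\delta C$. By the case of equality and the converse to the coding theorem, no rate above $2\delta C$ can be guaranteed.

**Note 5.** Suppose that the rows in (a) are drawn without replacement and that $n<\delta\ell$. For $z\ne0$, the left side of (4) is then at least $\delta-n/\ell$. The same proof gives (6) with $\delta-n/\ell$ in place of $\delta$.

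## IV. Binary Erasure Channel

On the BEC with equiprobable messages, the posterior distribution is uniform on the messages that agree with the unerased symbols. As noted in [4], the sampling decoder is then a MAP decoder. The inequalities of Section III therefore apply without loss to the error probability studied there.

The BEC also allows us to dispense with the randomness of the code, in contrast to Example 1.

**Theorem 6.** Let $\mathbf A$ and $\mathbf B$ be fixed matrices with $k$ columns and possibly different numbers of rows. Suppose that $\mathrm{wt}(\mathbf Az)\ge\kappa\,\mathrm{wt}(\mathbf Bz)$ for all $z$, where $\kappa>0$. Then, for every message distribution and every erasure probability $0<\epsilon<1$,

$$p_e\big(\mathbf A;\mathrm{BEC}(\epsilon)\big)\le p_e\big(\mathbf B;\mathrm{BEC}(\epsilon^\kappa)\big).$$

*Proof:* See Appendix VI.

**Note 6.** For $\kappa=1$, this is Slepian's principle for fixed linear codes on the BEC. More generally, if two encoders have the same codeword weights up to factors close to one, then their error curves agree up to a correspondingly small change in $\log(1/\epsilon)$.

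## V. Conclusions

We asked whether a denser random generating matrix is better at every blocklength. Theorem 1 showed that the MAP error probability is positive definite in each row in Model 1, and in each column in Model 2. Theorem 2 turned this into a comparison of ensembles. Theorem 3 then gave an affirmative answer for densities up to $1/2$ in both models. For BMS channels, Theorem 4 ordered the two ensembles of [4] at odd row weight and density at most $1/64$, and Theorem 5 gave the exact worst case for random puncturing. Theorem 6 extended the comparison to fixed codes on the BEC.

Three problems remain open. The first is whether the sampling decoder is exactly monotone in $\rho\le1/2$ for equiprobable messages on the BSC. By Example 2, a proof would have to use the message distribution. The second is the best constant in place of $1/64$. The third is whether, for equiprobable messages, the uniform distribution on nonzero rows is the best distribution of i.i.d. rows for every BMS channel. Condition (4) gives only a partial order and does not decide this.

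## Appendix I: Lemma 1 and the Proof of Theorem 1

**Lemma 1.** Let $W$ be a BMS channel and let $F:\mathbb{GF}(2)^k\to[0,\infty)$. Then the function

$$H(a)=\sum_y\max_xF(x)\,W(y|a\cdot x)$$

has a nonpositive Fourier coefficient at every $z\ne0$.

*Proof:* Fix a maximizer $x^*$ of $F$ and put $F^*=F(x^*)$. Define

$$r(a)=\max\{F(x):a\cdot(x+x^*)=1\},$$

with $r(a)=0$ if the set is empty. This is the score of the best competitor that $a$ separates from $x^*$. Define also

$$\varphi(u)=\sum_y\max\{F^*W(y|0),\ uW(y|1)\}.$$

If $a\cdot x^*=0$, then splitting the messages according to $a\cdot x$ gives $H(a)=\varphi(r(a))$. If $a\cdot x^*=1$, the substitution $y\mapsto\bar y$ gives the same formula.

The function $\varphi$ is continuous, piecewise linear and nondecreasing, and $0\le r(a)\le F^*$. Therefore

$$H(a)=\varphi(F^*)-\int_0^{F^*}\varphi'(u)\,1_{[r(a)\le u]}\,du .\tag{7}$$

Let $V_u$ be the linear span of $\{x+x^*:F(x)>u\}$. The inequality $r(a)\le u$ says that $a\cdot(x+x^*)=0$ whenever $F(x)>u$. This holds exactly when $a$ is orthogonal to $V_u$. Hence

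$$1_{[r(a)\le u]}=\frac1{|V_u|}\sum_{z\in V_u}(-1)^{a\cdot z}.$$

Neither $\varphi$ nor $V_u$ depends on $a$. By (7), the coefficient of $H$ at $z\ne0$ is

$$-\int_0^{F^*}\varphi'(u)\,\frac{1_{[z\in V_u]}}{|V_u|}\,du\le0.\qquad\blacksquare$$

***Proof of Theorem 1:***

(a) Fix all rows except $a_i$. For each value of the outputs $(y_l)_{l\ne i}$, apply Lemma 1 to

$$F(x)=P_X(x)\prod_{l\ne i}W(y_l|a_l\cdot x).$$

By (1), $p_c$ is the sum of the resulting functions $H(a_i)$. So $p_e=1-p_c$ has nonnegative coefficients at all $z\ne0$. Since $p_e\ge0$, it is positive definite.

(b) Let $g$ be the chosen column, and let $\mathcal C'$ be the span of the other columns. Put $h(y)=\max_{c\in\mathcal C'}\mathbb P(y|c)$. By (1) and (3), and because $\tau_g$ is a permutation,

$$2^kp_c=\sum_y\max\{h(y),h(\tau_gy)\}=2\sum_yh(y)-\sum_y\min\{h(y),h(\tau_gy)\}.$$

The first sum on the right does not depend on $g$. With $h_u(y)=1_{[h(y)>u]}$, the second equals $\int_0^\infty Q_u(g)\,du$, where

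$$Q_u(g)=\sum_yh_u(y)h_u(\tau_gy)=2^{-n}\sum_y\sum_{v\in\mathbb{GF}(2)^n}h_u(\tau_vy)\,h_u(\tau_{v+g}y).$$

The last equality follows by replacing $y$ with $\tau_vy$ and averaging over $v$. The coefficient of $Q_u$ at $z\in\mathbb{GF}(2)^n$ is therefore

$$2^{-n}\sum_gQ_u(g)(-1)^{g\cdot z}=\sum_y\Big(2^{-n}\sum_vh_u(\tau_vy)(-1)^{v\cdot z}\Big)^2\ge0 .$$

So $p_e$ has nonnegative coefficients at all $z\neq0$, and we conclude as in (a). $\blacksquare$

## Appendix II: The Proofs of Theorem 2 and Proposition 1

***Proof of Theorem 2:*** We may take $\mathbf B$ independent of $\mathbf A$. Let $\mathbf H_i$ have rows $a_1,\dots,a_i,b_{i+1},\dots,b_n$, so that $\mathbf H_0=\mathbf B$ and $\mathbf H_n=\mathbf A$. The matrices $\mathbf H_{i-1}$ and $\mathbf H_i$ differ only in row $i$.

By Theorem 1(a) and closure under products, $p_e^m$ is a positive definite function of that row. Its coefficients $c_i(z)\ge0$ depend only on $a_1,\dots,a_{i-1}$ and $b_{i+1},\dots,b_n$. Conditioning on these rows and using $(-1)^{a\cdot z}=1-2\cdot1_{[a\cdot z=1]}$, we get

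$$\mathbb E\big[p_e(\mathbf H_{i-1})^m\big]-\mathbb E\big[p_e(\mathbf H_i)^m\big]=2\sum_z\mathbb E\Big[c_i(z)\big(\mathbb P(a_i\cdot z=1\mid a_1,\dots,a_{i-1})-\mathbb P(b_i\cdot z=1)\big)\Big].$$

This is nonnegative by (4), and summing over $i$ gives (5). In Model 2, we replace the columns one at a time and use Theorem 1(b). $\blacksquare$

***Proof of Proposition 1:*** Sufficiency is a case of Theorem 2. For necessity, put

$$\Delta=\sum_y\max\{W(y|0),W(y|1)\}-1.\tag{8}$$

This is positive because the capacity is positive.

Fix $z\ne0$, and let $\mathbf M_r$ consist of $r$ copies of a basis of the hyperplane orthogonal to $z$. As $r\to\infty$, the corresponding outputs identify the pair $\{X,X+z\}$ with probability tending to one. Given that pair, they are independent of which member was sent. Hence, for each fixed row $v$,

$$\lim_{r\to\infty}p_c([\mathbf M_r;v])=\tfrac12\big(1+\Delta\,1_{[v\cdot z=1]}\big).$$

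Passing to the limit in the assumed inequality gives $\mathbb P(a\cdot z=1)\ge\mathbb P(b\cdot z=1)$. $\blacksquare$

## Appendix III: The Proofs of Theorem 3 and Proposition 2

***Proof of Theorem 3:***

(a) The hypothesis says that $|1-2\rho'_{ij}|\le1-2\rho_{ij}$. Hence

$$\mathbb E(-1)^{a_i\cdot z}=\prod_{j:z_j=1}(1-2\rho'_{ij})\le\prod_{j:z_j=1}(1-2\rho_{ij})=\mathbb E(-1)^{b_i\cdot z},$$

which is (4). The same calculation applies to the columns. Theorem 2 gives the claim in both models.

(b) Give row $i$ its own density $\rho_i$. The average error probability is then a polynomial in $\rho_1,\dots,\rho_n$. For each $i$ it equals

$$\sum_z\mathbb E[c_i(z)]\,(1-2\rho_i)^{\mathrm{wt}(z)},$$

where the $c_i(z)\ge0$ are the coefficients of $p_e$ as a function of row $i$. Their distribution does not depend on $\rho_i$. By the chain rule, with the convention $0^0=1$,

$$\frac{d\bar p_e}{d\rho}=-2\sum_{i=1}^n\sum_{z\ne0}\mathbb E[c_i(z)]\,\mathrm{wt}(z)\,(1-2\rho)^{\mathrm{wt}(z)-1}.$$

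For $\rho\le1/2$, every term of the double sum is nonnegative. It thus suffices to show that $\mathbb E[c_i(z)]>0$ when $\mathrm{wt}(z)=1$.

With positive probability, all rows other than $a_i$ are zero. On that event, $p_c=2^{-k}(1+\Delta\,1_{[a_i\ne0]})$, with $\Delta$ as in (8). Hence $c_i(z)=4^{-k}\Delta>0$ for every $z\ne0$ on that event.

The derivative is therefore negative on all of $[0,1/2]$, so no point of this interval minimizes $\bar p_e$ over $[0,1]$. $\blacksquare$

***Proof of Proposition 2:*** Put $t=1-2\rho$, and let $a_i$ be a Bernoulli($\rho$) row. Suppose that the support of $z\ne0$ meets exactly $j$ groups, so that $1\le j\le\min\{\mathrm{wt}(z),L\}$. By the weighted inequality of arithmetic and geometric means,

$$\mathbb E(-1)^{a_i\cdot z}=t^{\mathrm{wt}(z)}\le t^j\le\Big(1-\frac jL\Big)+\frac jL\,t^L=\mathbb E(-1)^{b_i\cdot z}.$$

Theorem 2 now applies. $\blacksquare$

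## Appendix IV: Lemma 2 and the Proof of Theorem 4

Let $\psi_r(j)=\mathbb E(-1)^{a\cdot z}$, where $a\in\mathbb{GF}(2)^k$ is uniform among the vectors of weight $r$ and $\mathrm{wt}(z)=j$. Taking $z$ uniform of weight $j$ as well shows that $\psi_r(j)=\psi_j(r)$.

**Lemma 2.** If $d$ is odd and $d\le k/64$, then $\psi_d(j)\le(1-2d/k)^j$ for $0\le j\le k$.

*Proof:* We have $\psi_r(j)=K_r(j)/\binom kr$, where the Krawtchouk polynomials $K_r$ satisfy [16, Ch. 5, §7]

$$(k-2j)K_r(j)=(r+1)K_{r+1}(j)+(k-r+1)K_{r-1}(j),\qquad K_0=1,\quad K_{-1}=0 .$$

Thus $\psi_r(j)=\Psi_r(1-2j/k)$, where $\Psi_r$ is a polynomial of degree $r$ with $\Psi_r(1)=1$ and $\Psi_r(-s)=(-1)^r\Psi_r(s)$.

By the recurrence, the zeros of $\Psi_r$ are $1/k$ times the eigenvalues of a symmetric tridiagonal $r\times r$ matrix. This matrix has zero diagonal and off-diagonal entries $\sqrt{i(k-i+1)}\le\sqrt{rk}$, for $1\le i<r$. The zeros are therefore real and have absolute value at most $2\sqrt{r/k}$. For $r\le d$ this bound is at most $1/4$, so

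$$\Psi_r(s)=s^{\,r-2\lfloor r/2\rfloor}\prod_{i=1}^{\lfloor r/2\rfloor}\frac{s^2-s_i^2}{1-s_i^2},\qquad 0\le s_i\le\tfrac14 .\tag{9}$$

For $1/4\le s\le1$, each factor in the product lies in $[0,s^2]$. Hence

$$0\le\Psi_r(s)\le s^r\qquad(r\le d,\ \ 1/4\le s\le1).\tag{10}$$

Put $t=1-2d/k\ge31/32$ and $s=1-2j/k$. We distinguish four cases.

1. If $j\le d$, then (10) gives $\psi_d(j)=\psi_j(d)=\Psi_j(t)\le t^j$.

2. If $j>d$ and $s\ge1/4$, then (10) gives $\psi_d(j)\le s^d$. Bernoulli's inequality gives $t^{j/d}\ge1-2j/k=s$. So $\psi_d(j)\le t^j$.

3. If $s\le-1/4$, then $\psi_d(j)=-\Psi_d(-s)\le0$ by (10), because $d$ is odd.

4. If $|s|<1/4$, each factor of the product in (9) has absolute value at most $1/15$. Thus $|\psi_d(j)|\le\frac14\,15^{-(d-1)/2}\le15^{-d/2}$. On the other hand, $j<5k/8$ and
$$\ln t\ge-\frac{1-t}{t}\ge-\frac{64d}{31k},$$
so $t^j\ge e^{-40d/31}$. Since $40/31<1.3<\frac12\ln15$, we again have $\psi_d(j)\le t^j$. $\blacksquare$

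***Proof of Theorem 4:*** For $\mathrm{wt}(z)=j$, we have $\mathbb E(-1)^{a_i\cdot z}=\psi_d(j)$ and $\mathbb E(-1)^{b_i\cdot z}=(1-2d/k)^j$. Lemma 2 gives (4), and Theorem 2 gives (5). $\blacksquare$

## Appendix V: The Proof of Theorem 5

For a matrix $\mathbf M$, let $\mathbf M^{(\beta)}$ be obtained by replacing each row with zero, independently with probability $\beta$. The output of a zero row is independent of the message, as is an erasure, and the decoder knows the positions of both. Hence

$$\mathbb E\,p_e(\mathbf M^{(\beta)};W)=p_e(\mathbf M;W_\beta).\tag{11}$$

(a) Let $z\ne0$. A row $a$ of $\mathbf A$ has $\mathbb P(a\cdot z=1)=\mathrm{wt}(\mathbf Gz)/\ell\ge\delta$. For a row of $\mathbf U^{(1-2\delta)}$, this probability is exactly $\delta$. Theorem 2 and (11) give (6).

For rational $\delta$, choose $\ell$ so that $2\delta\ell$ is a multiple of $2^k$. Fill $2\delta\ell$ rows of $\mathbf G$ with all vectors of $\mathbb{GF}(2)^k$ equally often, and let the remaining rows be zero. Then $\mathrm{wt}(\mathbf Gz)=\delta\ell$ for all $z\ne0$. Moreover, $\mathbf A$ has the same distribution as $\mathbf U^{(1-2\delta)}$, so equality holds in (6).

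(b) Put $\beta=1-1/(2\delta')$ and let $z\neq0$. A row $b$ of $\mathbf A^{(\beta)}$ has $\mathbb P(b\cdot z=1)\le(1-\beta)\delta'=1/2$. For a row of $\mathbf U$, this probability is exactly $1/2$. Apply Theorem 2 to $\mathbf U$ and $\mathbf A^{(\beta)}$, and then use (11). $\blacksquare$

## Appendix VI: The Proof of Theorem 6

Let $\mathbf A$ and $\mathbf B$ have $n$ and $n'$ rows. Put $\lambda=\ln(1/\epsilon)$ and $\Lambda=\lambda\max\{n,\kappa n'\}$.

Let the random row $a$ be obtained by selecting each row of $\mathbf A$ with probability $\lambda/\Lambda$, and taking zero with the remaining probability. Define $b$ from $\mathbf B$ in the same way, with $\kappa\lambda/\Lambda$ in place of $\lambda/\Lambda$. Then

$$\mathbb P(a\cdot z=1)=\frac\lambda\Lambda\,\mathrm{wt}(\mathbf Az)\ge\frac{\kappa\lambda}\Lambda\,\mathrm{wt}(\mathbf Bz)=\mathbb P(b\cdot z=1).$$

Apply Theorem 2 to the noiseless channel. For every $T\ge0$, the average error probability with $T$ independent copies of $a$ is at most that with $T$ independent copies of $b$.

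Now average over $T$ with the Poisson($\Lambda$) distribution. The numbers of times that the rows of $\mathbf A$ are selected become independent Poisson($\lambda$) variables. Each row is thus missing independently with probability $e^{-\lambda}=\epsilon$. On the noiseless channel, zero rows and repetitions of a row add no information. The first average is therefore $p_e(\mathbf A;\mathrm{BEC}(\epsilon))$.

Likewise, each row of $\mathbf B$ is missing independently with probability $e^{-\kappa\lambda}=\epsilon^\kappa$, so the second average is $p_e(\mathbf B;\mathrm{BEC}(\epsilon^\kappa))$. $\blacksquare$
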